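# Limits of random partitions in the multiplicative approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The DynaDecomp algorithm of Wexler and Meek approximates a large log-table by a sum of functions over randomly chosen disjoint sets of variables. We bound what this random choice can gain. Consider a positive table on $n$ variables with at most $q$ values each and max-to-min ratio at most $\rho$, and let $L=\log\min\{n,q\rho\}$. Suppose a uniformly random split admits an $\epsilon$-decomposition with probability at least $2^{-r}$. We prove that the table is then within a factor $(1+\epsilon)^{O(L)}$ of a sum of single-variable functions and one function of at most $3r$ variables. We also obtain a decomposition into at least $n-(1+\gamma)r$ blocks, for any $0<\gamma\le1$, with exponent $O(L\gamma^{-1}\log^2(2/\gamma))$. Examples show that more than $n-r$ blocks cannot be guaranteed, and that neither the factor $L$ nor the factor $1/\gamma$ can be removed.

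## 1 Introduction

Exact inference in graphical models is limited by the size of the tables it creates. Many approximate methods therefore replace a large table by several small ones. Examples are mini-buckets [8], approximate decomposition [15], and the multiplicative approximation scheme (MAS) of Wexler and Meek [19], which turns local relative errors into a guarantee on the log-likelihood. Their algorithm DynaDecomp splits a table of at least $M$ entries into tables of at most $\sqrt M$ entries, assigning the variables at random. It is natural to try to improve it by optimizing the pieces exactly and by drawing many partitions.

The closest earlier result is the theorem of Kalton and Roberts [14], whose constants were improved in [9, 13]. It implies that a function of binary variables that splits with small absolute error across *every* cut is close to a sum of single-variable functions. Brudnyi and Kalton [6] study the analogous question on convex bodies. Bogdanov and Wang [5] show how to find one good partition under average-case error measures. None of these results covers a table for which only a small fraction of the cuts succeed.

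In this paper we describe the structure of such tables, under the worst-case relative error used by MAS. If a fraction $2^{-r}$ of the cuts succeed, then all but $3r$ variables can be decoupled from each other and from the rest. The loss in accuracy does not depend on $r$. For bounded domains and bounded range ratio, it does not depend on $n$ either. The combinatorial core is that a dense family of sets generates a large Boolean algebra in a bounded number of operations. This resembles the Bogolyubov–Ruzsa lemma [18], which uses sums to generate a large subspace.

We then sharpen the number of blocks to nearly its optimal value, extend the first result to the balanced partitions of DynaDecomp, and give lower bounds. All results concern disjoint sets. The constants are not optimized, so the bounds describe growth rates and not performance at a particular $M$.

## 2 Random $\epsilon$-decompositions

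Let $\phi$ be a positive function of a set $W$ of $n\ge2$ variables, each with at most $q\ge2$ values. In MAS, $\phi$ is the logarithm of a factor. We assume $\max\phi/\min\phi\le\rho$ and write $L=\log\min\{n,q\rho\}$. Logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants.

**Definition 1 (error of a partition)** *For a partition $\mathcal P$ of $W$, let $\delta(\mathcal P)$ be the least $\delta$ for which there are functions $\tilde\phi_P$, one for each block, with*

$$e^{-\delta}\le\frac{\sum_{P\in\mathcal P}\tilde\phi_P(w_P)}{\phi(w)}\le e^{\delta}\qquad\text{for all }w.$$

*For $S\subseteq W$, let $\delta(S)$ be the error of the cut $\{S,W\setminus S\}$.*

Thus an $\epsilon$-decomposition [19] over $\mathcal P$ exists exactly when $\delta(\mathcal P)\le\log(1+\epsilon)$. Merging blocks never increases the error, and a constant approximation gives $\delta(\mathcal P)\le\frac12\log\rho$. Given a tolerance $\delta$, we call $S$ *good* if $\delta(S)\le\delta$.

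**Lemma 1** *The number $e^{2\delta(\mathcal P)}$ is the maximum of $\mathbb E_\mu\phi/\mathbb E_\nu\phi$ over distributions $\mu,\nu$ that have the same marginal on each block of $\mathcal P$.*

*Proof:* It is the least $R$ such that $\phi\le a\le R\phi$ for some sum $a$ of block functions. The dual linear program maximizes $\langle\mu,\phi\rangle$ over $\mu,\nu\ge0$ with $\langle\nu,\phi\rangle=1$ and $\mu-\nu$ orthogonal to all block functions. Orthogonality means that the block marginals, and hence the total masses, agree. ■

**Lemma 2** *The common refinement of $\mathcal P_1,\dots,\mathcal P_k$ has error at most $2\sum_j\delta(\mathcal P_j)$. In particular, a Boolean combination $S$ of $k$ good sets has $\delta(S)\le2k\delta$.*

*Proof:* We use the recombination operation of population genetics (see [17]). Replacing a distribution by the product of its $\mathcal P_j$-marginals changes the mean of $\phi$ by a factor of at most $e^{2\delta(\mathcal P_j)}$. Doing this for $j=1,\dots,k$ yields the product of its marginals on the common refinement. Two distributions that share these marginals reach the same product. Their means therefore have ratio at most $\exp(4\sum_j\delta(\mathcal P_j))$, and Lemma 1 applies. ■

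An average-case inequality of this kind for two partitions appears in [5].

### 2.1 From Cuts to Partitions

We need a relative-error form of the Kalton–Roberts theorem. As in [14], the proof uses concentrators. We cite two facts.

- **Beneš [3].** If $D\ge2$ is a power of two, there are $2\log_2D-1$ fixed pairings of $D$ positions such that every permutation is obtained by going through the pairings in order and swapping some of the pairs.
- **Pippenger [16].** For every $k$ there is a bipartite graph with $6k$ inputs, $4k$ outputs and maximum degree at most 9, in which every set of at most $3k$ inputs can be matched into the outputs.

**Lemma 3** *Let $\mathcal P$ have $m\ge2$ blocks, all but possibly one of which have at most $Q\ge2$ instantiations. If every union of blocks is good, then $\delta(\mathcal P)\le C\delta\log\min\{m,Q\rho\}$.*

*Proof:* The partition is the common refinement of $\lceil\log_2m\rceil$ good cuts, so Lemma 2 gives the bound in $m$. For the other bound we may assume $\delta\le1/240$, since $\delta(\mathcal P)\le\frac12\log\rho$. Scale $\phi$ so that its minimum is $\phi(o)=1$, and set

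$$R=e^{2\delta(\mathcal P)},\qquad t=\lceil5\log(8Q\rho)\rceil,\qquad\kappa=(2/3)^t.$$

Let $D$ be the least power of two with $D\ge(2Q/\kappa)^2$.

Take rational distributions $\mu,\nu$ with equal block marginals. Represent them by two arrays of equal height, whose rows are instantiations and whose columns are blocks. Corresponding columns contain the same multiset of entries. Order the rows so that the two arrays agree in the exceptional column, if there is one. We never move that column.

A *round* chooses disjoint pairs of rows and exchanges some entries within each pair, each entry staying in its column. By Lemma 1, a round changes the sum of $\phi$ over the rows by a factor of at most $e^{2\delta}$. We use rounds to make the arrays nearly identical.

*Sorting.* For every $D$-tuple of row indices, form a group of those rows in each array. Replace each array by $6\cdot3^t$ copies of its list of groups, and let $N$ be the new height. The distributions are unchanged. Using the Beneš pairings, sort every nonexceptional column within every group.

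Two corresponding sorted columns of a group differ in at most $\sum_a|F_a-F'_a|$ places, where $F_a,F'_a$ count their entries that are at most $a$. For a random group these counts are binomial with the same parameters, so $\mathbb E|F_a-F'_a|\le\sqrt D$. In each column, the arrays now differ in at most $NQ/\sqrt D\le\kappa N/2$ places.

*Extracting.* Append $N$ copies of $o$ to both arrays. In one round, move each entry on which the arrays differ into the corresponding new row. The old rows now agree. Call the new rows *active*. In each column, at most $\kappa N/2$ active entries differ from $o$.

*Concentrating.* Repeat the following $t$ times. Take the active rows as the inputs of Pippenger's graph, and append copies of $o$ as its outputs. In each column, match the active entries that differ from $o$ into the outputs and move them there. The edges of the graph split into nine matchings, so nine rounds serve all columns. The input rows become $o$, and the output rows become active.

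In total we appended $\lambda N$ rows with $\lambda\le3$. The number of rounds is $T\le2\log_2D+9t\le12t+10\log_2Q$. Put $\Gamma=e^{4\delta T}$. Then $\Gamma\le Qe^{t/5}$ and $\kappa\le e^{-2t/5}$, so $\Gamma\kappa\rho\le1/8$.

The final arrays agree outside their $\kappa N$ active rows, so the active parts have equal column multisets. By Lemma 1, the two sums of $\phi$ differ by at most $(R-1)\kappa N\rho$. Each full sum is at least $N$. Therefore

$$\frac{\mathbb E_\mu\phi+\lambda}{\mathbb E_\nu\phi+\lambda}\le\Gamma\bigl(1+(R-1)\kappa\rho\bigr)\le\Gamma+\frac{R-1}{8}.$$

Let $\mathbb E_\mu\phi/\mathbb E_\nu\phi$ tend to $R$ through rational pairs. Since $\mathbb E_\nu\phi\ge1$, we obtain $1+(R-1)/4\le\Gamma+(R-1)/8$. Hence $R\le1+8(\Gamma-1)\le\Gamma^8$, and $\delta(\mathcal P)\le16\delta T\le C\delta\log(Q\rho)$. ■

### 2.2 Dense Families of Cuts

Let $\mathcal F$ be a family of subsets of a finite set $U$. We write $\oplus$ for symmetric difference, and $t\mathcal F$ for the family of sums $S_1\oplus\dots\oplus S_t$ of members of $\mathcal F$. A family *shatters* $I$ if its intersections with $I$ include every subset of $I$. Let $\pi_\theta$ be the law of a random set that contains each element independently with probability $\theta$.

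In the next two lemmas we assume $0<\theta\le1/2$, $0<\alpha<1$, and

$$1-\theta+\theta\alpha^t\le\alpha,\qquad\pi_\theta(\mathcal F)\ge2^{-r}.\tag{1}$$

**Lemma 4** *The family $t\mathcal F$ shatters $U\setminus J$ for some $J$ with $|J|\le r/\log_2(1/\alpha)$.*

This combines compression of sumsets [7, 12] with Frankl's bound for multiply intersecting families [11]. We include a proof.

*Proof:* The compression $C_i$ replaces each member $S\ni i$ by $S\setminus\{i\}$, unless that set is already a member. It does not decrease $\pi_\theta$, and it creates no new shattered set [10].

Also $t(C_i\mathcal F)\subseteq C_i(t\mathcal F)$. Indeed, once the other coordinates are fixed, compression replaces the set of possible values of coordinate $i$ by the initial segment of $\{0,1\}$ of the same size. The size of a sum of nonempty subsets of $\mathbb F_2$ is the largest of their sizes.

Repeated compression thus gives a down-closed family $\mathcal D$ with $\pi_\theta(\mathcal D)\ge2^{-r}$, such that $t\mathcal F$ shatters every set shattered by $t\mathcal D$. These include all unions of $t$ members of $\mathcal D$.

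Put $\lambda=\alpha^t$. Suppose $\mathcal D_1,\dots,\mathcal D_t$ are down-closed, and every union of one member from each misses at least $s$ elements. We claim that

$$\prod_j\pi_\theta(\mathcal D_j)\le\lambda^s.\tag{2}$$

This is clear if $s\le0$ or some family is empty, which covers $U=\emptyset$. Otherwise we use induction on $|U|$. Fix an element, and let $\mathcal D_j^0\supseteq\mathcal D_j^1$ be the sections in which it is absent and present. Set

$$P=\prod_j\pi_\theta(\mathcal D_j^0),\qquad u=\max_j\frac{\pi_\theta(\mathcal D_j^1)}{\pi_\theta(\mathcal D_j^0)}\le1.$$

Induction gives $P\le\lambda^{s-1}$ and $uP\le\lambda^s$. The function $g(u)=(1-\theta+\theta u)^t$ is increasing and convex, with $g(\lambda)\le\lambda$ and $g(1)=1$. So the product in Eq. 2 is at most $Pg(u)\le P\max\{\lambda,u\}\le\lambda^s$.

Finally, take every $\mathcal D_j=\mathcal D$, and let $J$ be the complement of a largest union of $t$ members. Eq. 2 gives $2^{-r}\le\alpha^{|J|}$. ■

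**Lemma 5** *There is a set $Z\subseteq U$ with $|U\setminus Z|\le2r/\log_2(1/\alpha)$ such that every subset of $Z$ is obtained from at most $3t$ members of $\mathcal F$ using $\oplus$ and $\cap$.*

*Proof:* Take $J$ from Lemma 4. By averaging, there is $J_0\subseteq J$ such that the members with $S\cap J=J_0$, viewed on $U\setminus J$, have measure at least $2^{-r}$. By Lemma 4, their $t$-fold sums shatter $U\setminus(J\cup J')$ for some $J'$ with $|J'|\le r/\log_2(1/\alpha)$.

Choose one such sum that contains $U\setminus(J\cup J')$ and one that is disjoint from it. The two agree on $J$. Their symmetric difference $Z$ therefore satisfies $U\setminus(J\cup J')\subseteq Z\subseteq U\setminus J$. Since $t\mathcal F$ shatters $U\setminus J$, every subset of $Z$ equals $Z\cap S$ for some $S\in t\mathcal F$. ■

For the uniform measure, Eq. 1 holds with $t=3$ and $\alpha=0.62$. Lemma 5 then gives $|U\setminus Z|\le3r$.

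**Theorem 1** *Suppose a uniformly random $S\subseteq W$ has $\delta(S)\le\delta$ with probability at least $2^{-r}$. Then there is a partition $\mathcal P$ into singletons and at most one further block, of size at most $3r$, with $\delta(\mathcal P)\le CL\delta$.*

*Proof:* Apply Lemma 5 to the good sets. Every $Y\subseteq Z$ is a Boolean combination of nine good sets, so $\delta(Y)\le18\delta$ by Lemma 2. Let $\mathcal P$ consist of the singletons of $Z$ and the block $W\setminus Z$. Every union of blocks is a subset of $Z$ or the complement of one. Apply Lemma 3 with tolerance $18\delta$ and $Q=q$. ■

### 2.3 Optimizing the Number of Blocks

A uniformly random set is a union of blocks of a given $m$-block partition with probability $2^{m-n}$. One accurate partition with $n-r$ blocks would therefore account for the whole success probability. The next theorem nearly reaches this number.

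**Theorem 2** *Under the hypothesis of Theorem 1, for every $0<\gamma\le1$ there is a partition $\mathcal P$ with at least $n-(1+\gamma)r$ blocks and*

$$\delta(\mathcal P)\le CL\delta\,\frac{\log^2(2/\gamma)}{\gamma}.$$

*Proof:* Apply Lemma 4 to the good sets, with $\theta=1/2$ and $\alpha=2^{-1/(1+\gamma/4)}$. Since $\frac12+c\gamma\le\alpha\le0.6$, Eq. 1 holds for some $t=O(\log(2/\gamma))$. We obtain $I=W\setminus J$ with $|J|\le(1+\gamma/4)r\le2r$. For each $A\subseteq I$, fix a sum $S(A)$ of $t$ good sets with $S(A)\cap I=A$.

Each variable $j\in W$ defines a Boolean function $h_j(A)=\mathbf 1[j\in S(A)]$. Call a function *simple* if it is zero or equals $\mathbf 1[i\in A]$ for some $i\in I$. Call $j$ *regular* if $h_j$ differs from a simple function on at most $1/100$ of the inputs. We will group the variables by their simple functions.

*Removing irregular variables.* We use a long-code test as in [2]. For independent uniform $A,B,E\subseteq I$, check that

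$$h(A)\oplus h(B)=h(A\oplus B),\qquad h(A)h(B)=h((A\cap B)\oplus E)\oplus h(E).$$

Simple functions always pass. Suppose $h$ fails with probability less than $1/100$. The distance of $h$ from the nearest $\mathbb F_2$-linear function $\ell$ is at most the failure probability of the first equation [1, 4]. Each argument in the second equation is uniform, so $\ell(A)\ell(B)\ne\ell(A\cap B)$ with probability less than $5/100$. If $\ell$ involved two or more coordinates, the difference of these two sides would be a nonzero bilinear form, which is nonzero with probability at least $1/4$. Hence $\ell$ is simple.

Every irregular variable thus fails with probability at least $1/100$. Put $\beta=(\gamma/48)^2$, and take a sufficiently large odd $u=O(\log(2/\gamma))$. By averaging, we can fix $u$ tests so that at most $\beta|J|/2$ irregular variables pass all of them. Let $D\subseteq J$ be the set of variables that fail one of these tests. It is a Boolean combination of $O(tu)$ good sets.

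For regular $j\notin D$, let $\ell_j$ be its simple function. For all other $j$, let $\ell_j=0$. Define

$$B_i=\{j:\ell_j(A)=\mathbf 1[i\in A]\text{ for all }A\},\qquad B(A)=\bigcup_{i\in A}B_i.$$

The sets $B_i$, $i\in I$, are disjoint, and $B_i\cap I=\{i\}$.

*Recovering unions approximately.* Fix $A$ and draw $E_1,\dots,E_u\subseteq I$ independently and uniformly. Let $\hat S(A)$ consist of the variables outside $D$ that lie in a majority of the sets $S(A\oplus E_s)\oplus S(E_s)$. For regular $j\notin D$, each vote equals $\ell_j(A)$ with probability at least $0.98$. The majority is therefore wrong with probability $e^{-\Omega(u)}\le\beta/2$. It is never wrong for $j\in I$. For each $A$ we can thus fix the sets $E_s$ so that

$$\hat S(A)\oplus B(A)\subseteq J,\qquad|\hat S(A)\oplus B(A)|\le\beta|J|.\tag{3}$$

*Recovering unions exactly.* The binary entropy satisfies $H_2(\beta)\le2\sqrt\beta$. So there are at most $2^{H_2(\beta)|J|}\le2^{\gamma r/12}$ possible error sets in Eq. 3. Some family $\mathcal A$ of density at least $2^{-\gamma r/12}$ has a common error set. Fix $A_0\in\mathcal A$. For $A\in\mathcal A$ the errors cancel:

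$$B(A\oplus A_0)=\hat S(A)\oplus\hat S(A_0).$$

Apply Lemma 5, with the uniform-measure parameters used for Theorem 1, to the family $\mathcal A\oplus A_0$ on $I$. It gives $Z\subseteq I$ with $|I\setminus Z|\le\gamma r/4$. The map $A\mapsto B(A)$ preserves $\oplus$ and $\cap$. Hence for every $Y\subseteq Z$, the set $B(Y)$ is a Boolean combination of $O(tu)$ good sets. By Lemma 2, $\delta(B(Y))\le Ctu\delta$.

*Forming the partition.* Delete from $Z$ every $i$ with $|B_i|>1+4/\gamma$. There are at most $\gamma|J|/4\le\gamma r/2$ of these, so at least $n-(1+\gamma)r$ indices remain. Let $\mathcal P$ consist of their blocks $B_i$ and one block containing all other variables. Every union of blocks is some $B(Y)$ or its complement. Lemma 3, with $Q=q^{5/\gamma}$, gives $\delta(\mathcal P)\le Ctu\delta L/\gamma$. ■

## 3 Applying the Bounds to DynaDecomp

When all domains have the same size, each set drawn by DynaDecomp contains at most half of the variables of the table. Theorem 1 extends to any such rule that treats the variables symmetrically.

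**Theorem 3** *Consider a random partition whose law is invariant under permutations of $W$. Suppose that, with probability at least $2^{-r}$, it has error at most $\delta$ and no block larger than $2n/3$. Then the conclusion of Theorem 1 holds with $13r+C$ in place of $3r$.*

*Proof:* A partition with no block larger than $2n/3$ has a union of blocks of size in $[n/3,2n/3]$. By complementation, it has one of size in $[n/3,n/2]$. Choose such a union uniformly. By symmetry, given its size $s$, it is a uniform $s$-set. So for some $s\in[n/3,n/2]$, at least a fraction $2^{-r}$ of the $s$-sets are good.

Put $\theta=s/n$, fix a good $s$-set $S_0$, and let $U$ be $S_0$ or its complement. For a uniform $s$-set $S$ and any $Y\subseteq U$,

$$\Pr[S\cap U=Y]=\pi_\theta(Y)\,\frac{\Pr[\mathrm{Bin}(n-|U|,\theta)=s-|Y|]}{\Pr[\mathrm{Bin}(n,\theta)=s]}\le C\pi_\theta(Y).$$

Here the numerator is $O(n^{-1/2})$ because $n-|U|\ge n/3$, and the denominator is $\Omega(n^{-1/2})$. The intersections of good sets with $U$ therefore have $\pi_\theta$-measure at least $2^{-r}/C$.

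Apply Lemma 5 on each side of $S_0$, with $t=5$ and $\alpha=0.8$. The union $Z$ of the two resulting sets misses at most $13r+C$ variables. Each subset of $Z$ is a Boolean combination of $S_0$ and 30 good sets. Lemmas 2 and 3 finish the proof as before. ■

**Corollary 1** *Run DynaDecomp with threshold $\eta$ and without compounded decompositions, on a model with positive log-potentials and $V$ variables of equal domain size. Allow optimal pieces and up to $T$ independent symmetric draws per table. With probability at least $1-\beta$, every accepted partition has a refinement in which all but $O(\log(2TV/\beta))$ variables are singletons, with the following property. Using these refinements enlarges no table and guarantees the log-likelihood within a factor $(1+\eta)^{CL}$, where $L$ is the largest value over the decomposed tables.*

*Proof:* At most $V$ tables are examined. By a union bound, with probability at least $1-\beta$ no table is accepted whose success probability per draw is below $\beta/(TV)$. For each accepted table, take the common refinement of its partition with the one from Theorem 3. By Lemma 2, its error is at most $CL\log(1+\eta)$.

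Keep the elimination order. By induction, the functions derived from pieces cover the same variables in both runs, and each new scope is contained in an old one. All other functions are identical in the two runs, including those that get decomposed. The guarantee follows from Theorem 1 of [19], which bounds the overall factor by the largest local factor. ■

For bounded $q$ and $\rho$, polynomially many draws can thus be matched by pieces of $O(\log V)$ variables, up to a constant factor in $\log(1+\eta)$. This holds however large $M$ is.

A partition chosen by inspecting the table is not limited in this way. Let $\phi$ be one plus the sum of the parities of two halves of $W$. It splits exactly between the halves. By Lemma 1, every partition that divides either half has error at least $\frac12\log2$.

## 4 Lower Bound Results

The number $n-r$ in Theorem 2 cannot be exceeded. Let $\phi$ be one plus the parity of $r+1$ variables. A random cut has error zero with probability $2^{-r}$. Every partition with error zero keeps these variables together, and so has at most $n-r$ blocks. This also shows that the large block in Theorem 1 has the right order of size.

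Next we show that $L$ is needed even when every cut is good. The examples are multiplicative relatives of Ribe's entropy function (see [6]).

**Theorem 4** *For all $n,q\ge2$, $\rho>1$ and $0<\delta\le1$, there is a function $\phi$ within these parameters for which every cut is good, while every partition with at least $n/2$ singletons has error at least $c\min\{L\delta,\log\rho\}$.*

*Proof:* Merge the other blocks into one set $K$, so that $|K|\le n/2$.

If $L$ is below a large absolute constant, use binary variables and $\phi=\exp(\lambda\cdot\text{parity})$ with $\lambda=\min\{\delta,\log\rho\}$. Every partition with at least two blocks has error $\lambda/2$, which suffices.

Otherwise, one of $\min\{n,q\}$ and $\min\{n,\rho\}$ is at least $e^{L/2}$. In both cases we use the following inequality for $a,b\ge0$:

$$a^{1+\lambda}+b^{1+\lambda}\le(a+b)^{1+\lambda}\le2^\lambda(a^{1+\lambda}+b^{1+\lambda}).\tag{4}$$

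*Large domains.* Suppose $k=\min\{n,q\}\ge e^{L/2}$. Use $k$ symbols, and let $n_a(w)$ count the occurrences of symbol $a$. Set

$$\phi(w)=\sum_a n_a(w)^{1+\lambda},\qquad\lambda=\min\{\delta,\log\rho/\log k\}.\tag{5}$$

The range ratio is at most $k^\lambda\le\rho$, and Eq. 4 shows that every cut is good.

Fix the values on $K$, using the symbols as evenly as possible. Under $\mu$, give all other variables one common uniform symbol. Under $\nu$, take a most even assignment to those variables and add a common uniform shift modulo $k$. The block marginals agree.

Under $\nu$ every count is at most $3n/k$, so $\phi\le n(3n/k)^\lambda$. Under $\mu$ some symbol has frequency at least $1/2$, so the entropy $H$ of the frequencies is at most $\log(2\sqrt k)$. Jensen's inequality gives $\phi\ge n(ne^{-H})^\lambda$. Hence

$$\mathbb E_\mu\phi/\mathbb E_\nu\phi\ge(\sqrt k/6)^\lambda,\tag{6}$$

and Lemma 1 gives the claim.

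*Large range.* Suppose $\min\{n,\rho\}\ge e^{L/2}$. Use binary variables, let $|w|$ count the ones, and set

$$k=\lfloor\min\{n,\sqrt\rho\}\rfloor-1,\qquad f(w)=1+k|w|/n,\qquad\phi=f^{1+\delta}.$$

Then $1\le\phi\le\rho$. Across any cut, $f$ is a sum of two nonnegative functions, so every cut is good by Eq. 4.

Under $\mu$, the set of ones is $W\setminus K$ with probability $1/k$ and is empty otherwise. Under $\nu$, it is a uniformly chosen part of a division of $W\setminus K$ into $k$ nearly equal parts. The block marginals agree, and $f$ has the same mean $\tau\le2$ under both.

Under $\nu$ we have $f\le3$, so $\mathbb E_\nu\phi\le\tau3^\delta$. Under $\mu$, the nonzero instantiation has $f\ge k/2$ and contributes at least a quarter of $\tau$. Jensen's inequality for the measure $f\mu/\tau$ gives $\mathbb E_\mu\phi\ge\tau(k/2)^{\delta/4}$. By Lemma 1 the error is $\Omega(\delta\log k)=\Omega(L\delta)$. ■

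Since no partition has error above $\frac12\log\rho$, the error bound of Theorem 1 is optimal up to a constant whenever $\delta\le1$ and $3r\le n/2$. Finally, Theorem 2 fails for $\gamma=0$ if only a constant loss is allowed, even for binary variables.

**Theorem 5** *For every sufficiently small $\gamma>0$ there are $n$, $r$, $\delta>0$ and $\phi:\{0,1\}^n\to[1,3]$ satisfying the hypothesis of Theorem 1, such that every partition with at least $n-(1+\gamma)r$ blocks has error at least $c\delta/\gamma$.*

*Proof:* Put $b=\lfloor1/(4\gamma)\rfloor$, $m=2^b$, $n=mb$ and $r=n-m$. Divide the variables into $m$ groups of $b$ bits, and regard each group as one variable with $m$ values. Let $\phi_0$ be the function of Eq. 5 on these $m$ variables, with $k=m$ and $\lambda=\delta$, scaled to have minimum one. Its values lie in $[1,m^\delta]$. Define

$$\phi=\phi_0+\frac1m\sum_{\text{groups }G}\text{parity}(w_G).$$

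For small $\delta$, the values of $\phi$ lie in $[1,3]$. Every union of groups is good, so at least a fraction $2^{-r}$ of the cuts are good.

Suppose a partition separates two bits of one group. Fix all other bits, and compare the uniform distribution on the two odd settings of that group with the one on its two even settings. The block marginals agree, and the means of $\phi$ differ by at least $1/m-(m^\delta-1)$. For sufficiently small $\delta$, Lemma 1 gives error at least $c/m\ge\delta/\gamma$.

Otherwise every block is a union of groups. There are at least $m-\gamma r\ge3m/4$ blocks, so at least $m/2$ of them are single groups. Merge the others and use the distributions of Eq. 6. Their means of $\phi_0$ differ by at least $(\sqrt m/6)^\delta-1\ge cb\delta$, and their means of the parity term are equal. Since $\phi\le3$, Lemma 1 gives error $\Omega(b\delta)=\Omega(\delta/\gamma)$. ■

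For binary variables and bounded range ratio, Theorems 2 and 5 determine the worst-case loss up to the factor $\log^2(2/\gamma)$. We do not know whether this factor is needed.
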